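\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,parskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}

\title{Second-Order Accuracy of Breiman's Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

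\begin{abstract}
A regression tree with at most $n$ leaves cannot approximate a function with nonvanishing partial derivatives on $[0,1]^d$ to better than order $n^{-1/d}$. This paper shows that averaging CART trees can nearly square that error. We study Breiman's random forest, with bootstrap samples, empirical CART splits, $m$ candidate variables per node and a limit on the depth. For almost every regression function in an explicit open subset of $C^2$, its error at a random point is of order $n^{-(2-\alpha)/(d+4)}$, where $\alpha=O(\sqrt{1/m+m\log d/d})$. No estimator improves on the exponent $2/(d+4)$. Hence, with $m=\lfloor\sqrt d\rfloor$, the ratio of the forest's exponent to the minimax exponent tends to one as $d$ grows, whereas for a single tree the limit is at most one half. The gain arises because CART splits along different variables do not commute. Random feature selection therefore moves the boundaries of the terminal nodes, and the first-order biases of the trees cancel. For additive functions the splits do commute, and the cancellation fails.
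\end{abstract}

\section{Introduction}

A random forest \cite{breiman2001} averages trees grown by the CART rule \cite{breiman1984}. Most guarantees for it are inherited from its trees: one bounds the error of a tree and applies Jensen's inequality. This approach gives consistency for additive models \cite{scornet2015}, logarithmic rates for such models \cite{klusowskitian}, and polynomial rates under sufficient impurity decrease \cite{chi,mazumder}. More recently, locally adaptive rates were obtained for a single tree \cite{xu}, and minimax rates over certain spectral classes were obtained under a hypothesis on the progress of the individual trees \cite{vu}. But a tree is a step function, and it cannot exploit more than one derivative. No argument of this kind can show that a forest does better.

Forests whose cuts are placed at random, independently of the data, are known to do better. Arlot and Genuer \cite{arlot} showed that averaging reduces the order of their bias. Mourtada, Ga\"iffas and Scornet \cite{mourtada} showed that, for twice differentiable functions, Mondrian forests have squared error $n^{-4/(d+4)}$ in the interior of the cube and $n^{-3/(d+3)}$ over the whole cube. These results rest on the continuous randomness of the cuts. CART has no such randomness, since its cuts are maximizers and resampling moves them very little while the signal dominates \cite{banerjee,buhlmann}. Experiments nevertheless suggest that Breiman's forests smooth and reduce bias \cite{curth,liu,tan}. The usual tractable models cut at midpoints \cite{biau,klusowski2021,mei}, so that all their trees share one grid.

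Our starting point is the work of Klusowski \cite{klusowski2019}. He characterized the infinite sample CART split as a perturbation of the median of the node, governed by the partial dependence function. He also proved consistency of forests grown with these splits, and left their rate of convergence open. The perturbation is small in small nodes, but it depends on the extent of the node in the \emph{other} directions. Splitting along $X_1$ and then $X_2$ therefore produces different cuts from splitting in the opposite order. We address two questions.
\begin{itemize}
\item Does this effect create enough randomness to cancel the bias of the trees?
\item If so, how close does Breiman's forest come to the best possible rate?
\end{itemize}

For typical functions in the class that we study, and in high dimension, the cancellation is almost complete and the rate is almost minimax for twice differentiable functions. To our knowledge, no such rate was known for forests with CART splits and ordinary leaf averages.

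The statistical setting is as follows. We observe $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ with $Y_i=f(\bX_i)+\varepsilon_i$. The dimension $d$ and the number $m$ of candidate variables stay fixed as $n$ grows.

\section{Organization}

Sections \ref{sec:notation} and \ref{sec:prelim} fix notation and describe the forest. Section \ref{sec:results} states the results. Section \ref{sec:proofs} bounds the bias of the infinite sample forest, and Section \ref{sec:finite} passes to empirical splits. The appendix proves two preliminary lemmas and the lower bounds.

\section{Notation and definitions}\label{sec:notation}

We write $\|\cdot\|$ for the norm of $C^2=C^2([0,1]^d)$ and $\partial_j$ for the $j$th partial derivative. A node $\bt$ is a box with sides $[a_j,b_j]$. It has side lengths $h_j$, longest side $H$, center $\bc$ and volume $|\bt|$. The mean of $f$ over $\bt$ is $\mu(\bt)$. The partial dependence function $\overline F_j(s;\bt)$ is the mean of $f$ over $\bt\cap\{x_j=s\}$. The largest difference between corresponding endpoints of two nodes is $|\bt-\bt'|$. A split along $X_j$ is a \emph{$j$-cut}, and the \emph{count} $K_j(\bt)$ is the number of $j$-cuts among the ancestors of $\bt$. The \emph{spread} of a vector is its largest entry minus its smallest.

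We use the standard meaning of ``almost every'' in a function space \cite{christensen,hunt}.

\begin{definition}
A Borel set $N\subset C^2$ is \emph{shy} if there is a random function $\xi\in C^2$ with $\Prob[f_0+\xi\in N]=0$ for every $f_0\in C^2$. A property holds for \emph{almost every} $f$ if it holds outside a shy set.
\end{definition}

A countable union of shy sets is shy, and the complement of a shy set is dense.

\section{Preliminaries}\label{sec:prelim}

A $j$-cut at $s$ divides $\bt$ into daughters $\bt_L$ and $\bt_R$. For uniform inputs, its infinite sample decrease in impurity is
\begin{equation}\label{eq:Delta}
\Delta(j,s;\bt)=\frac{|\bt_L||\bt_R|}{|\bt|^2}\,[\mu(\bt_R)-\mu(\bt_L)]^2 .
\end{equation}
The empirical version $\widehat\Delta$ uses sample proportions and sample means. We put $D_j(\bt)=\max_s\sqrt{\Delta(j,s;\bt)}$.

Each tree of \emph{Breiman's forest} is grown to depth $K$ on its own bootstrap sample. At every node, a set $\calM$ of $m$ variables is drawn uniformly at random, and the node is split so as to maximize $\widehat\Delta(j,s;\bt)$ over $j\in\calM$ and $s$. A tree predicts by the mean of its bootstrap responses in each leaf. The forest $\widehat Y(\bx)$ is the average of at least $n$ trees, possibly infinitely many.

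The \emph{infinite sample forest} of \cite{klusowski2019} uses $\Delta$ in place of $\widehat\Delta$. We break ties in favor of the smallest index. Let $\Theta$ denote the candidate sets, let $\bt_k(\bx)$ be the node of depth $k$ containing $\bx$, and put
\[
f_K(\bx)=\E_\Theta\,\mu(\bt_K(\bx)).
\]
We call $f_K-f$ the bias of this forest.

\section{Summary of results}\label{sec:results}

\subsection{Assumptions}

\begin{assumption}\label{ass}
The $\bX_i$ are independent and uniform on $[0,1]^d$. The errors are i.i.d., centered, sub-Gaussian and independent of the $\bX_i$.
\end{assumption}

\begin{definition}
Let $\calU$ be the set of $f\in C^2$ such that, for every $j$, we have $0<|\partial_jf(\bx)|<2|\partial_jf(\by)|$ whenever $\bx$ and $\by$ agree outside the $j$th coordinate. For $f\in\calU$, let
\[
Z_f=\{\bx:\ \partial_jf\,\partial_i^2f=3\,\partial_if\,\partial_i\partial_jf\ \text{at $\bx$, for some } i\ne j\}.
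\]
\end{definition}

The set $\calU$ is open, and it contains a $C^1$ neighborhood of every linear function with nonzero coefficients. The factor two makes the best cut in each direction unique. Away from the closed set $Z_f$, we will show that near ties between directions are rare.

\begin{example}
Let $f(\bx)=g(\sum_j\beta_jx_j)$, where $g'$, $g''$ and the $\beta_j$ do not vanish and $\max_j|\beta_j|\sup|g''/g'|<\log 2$. Then $f\in\calU$ and $Z_f$ is empty. The same is true of all functions near $f$ in $C^2$.
\end{example}

\subsection{Rates of convergence}

Let $C_0$ be a sufficiently large absolute constant, and put
\[
\alpha=C_0\Big(\frac1m+\frac{m\log d}{d}\Big)^{1/2}.
\]

\begin{theorem}[Breiman's forest]\label{thm:main}
Suppose Assumption \ref{ass} holds and $\alpha\le1$. There are depths $K_n=\frac{d}{d+50}\log_2n+O(1)$, not depending on $f$, such that the following holds for almost every $f\in\calU$. The set $Z_f$ has volume zero, and for every compact $Q\subset[0,1]^d\setminus Z_f$,
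\[
\E\int_Q|\widehat Y-f|=O\big(n^{-\frac{2-\alpha}{d+4}}\big),\qquad
\E\int_Q|\widehat Y-f|^2=O\big(n^{-\frac{3-\alpha}{d+3}}\big).
\]
In particular, $\widehat Y(\bX)-f(\bX)=O_{\Prob}(n^{-(2-\alpha)/(d+4)})$ at a new uniform point $\bX$.
\end{theorem}

When $Z_f$ is empty, $Q$ may be the whole cube. Up to $\alpha$, the two exponents are those of Mondrian forests. The main step is a bound on the bias. Note that a typical leaf has diameter of order $2^{-K/d}$.

\begin{theorem}[Bias]\label{thm:bias}
Suppose $\alpha\le1$. There is an integer $K_0=K_0(m,d)$ such that, for almost every $f\in\calU$ and every compact $Q\subset[0,1]^d\setminus Z_f$,
\[
\int_Q|f_K-f|=O\big(2^{-(2-\alpha/2)K/d}\big)
\]
as $K\to\infty$ through multiples of $K_0$.
\end{theorem}

\subsection{Lower bounds}

The next theorem shows that trees cannot match these rates, that no method does much better, and that ``almost every'' cannot be replaced by ``every''.

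\begin{theorem}\label{thm:lower}
Let $Q\subset[0,1]^d$ be a cube. In (a)--(c), $f\in\calU$ and $c>0$ depends on $f$, $Q$ and $m$.
\begin{enumerate}[(a)]
\item Every tree $T$ with at most $n$ leaves, however it is chosen, has $\int_Q|T-f|\ge cn^{-1/d}$.
\item Let $\bt(\bx)$ be the cell containing $\bx$ in any random partition of $[0,1]^d$ into at most $2^K$ boxes. Then $\int|\E\mu(\bt(\bx))-f(\bx)|\,d\bx\ge c2^{-2K/d}$.
\item If $f$ is additive and $\alpha\le1$, then $\int|f_K-f|\ge c2^{-K/d}$.
\item Suppose Assumption \ref{ass} holds with nondegenerate Gaussian errors, and let $\widehat f_n$ be any estimators. Then $\limsup_n n^{2/(d+4)}(\log n)^2\,\E\int_Q|\widehat f_n-f|>0$ for almost every $f$.
\end{enumerate}
\end{theorem}

These bounds use standard arguments. Part (a) is related to \cite{tan}. Part (d) is an almost-everywhere form of Stone's minimax bound \cite{stone}, in the spirit of \cite{fraysse}.

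\begin{remark}
Some restriction on $m$ is needed, because the infinite sample forest with $m=d$ is a single tree. For $m=\lfloor\sqrt d\rfloor$ we have $\alpha=O(d^{-1/4}\sqrt{\log d})$. We have not optimized $C_0$, so the theorems are informative only for large $d$. They do not cover $m=\lfloor d/3\rfloor$, irrelevant variables, or fully grown trees.
\end{remark}

\section{Proofs and additional results}\label{sec:proofs}

The leading error of a tree is a sawtooth, with one tooth for each leaf. We split it into low and high frequencies. The low frequencies are small because neighboring teeth have nearly the same width. The high frequencies of two trees are nearly orthogonal, on average over $f$, once the trees have made enough cuts in different orders. To prove this we construct perturbations of $f$ that move a leaf of one tree and leave the leaf of the other exactly in place. This resembles the transversality method for Bernoulli convolutions \cite{peressolomyak}.

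\subsection{Conventions}

Let $C_1$ be a large absolute constant. Choose $\gamma$, the reciprocal of an integer, between $C_1\alpha/C_0$ and $2C_1\alpha/C_0$. By taking $C_0$ large, we can make $\gamma/\alpha$ smaller than any given absolute constant. Let $K$ be a large multiple of $K_0=d/\gamma^2$, and put
\[
h=2^{-K/d},\quad \rho_k=2^{-k/d},\quad \eta=h^{\gamma},\quad \kappa=\gamma^2K/d,\quad \Gamma=2^\kappa=\eta^{-\gamma}.
\]
Constants $C,c$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $K$. We write
\[
A\lesssim B\quad\text{if}\quad A\le C\eta^{-p}B\ \text{for an \emph{absolute} constant $p$}.
\]
A quantity is \emph{negligible} if it is $O(h^p)$ for every $p$.

Let $\xi$ be the stationary Gaussian field of period $4$ whose Cameron--Martin norm is
\[
\|W\|_\calH^2=\sum_{z\in\mathbb Z^d}|\widehat W(z)|^2(1+|z|)^{4+2\gamma}\prod_i(1+|z_i|),
\]
where $\widehat W(z)$ are the Fourier coefficients. Since $\sum_z(1+|z|)^{-\gamma}\prod_i(1+|z_i|)^{-1}<\infty$, Kolmogorov's criterion gives $\xi\in C^2$. Hence $\|\xi\|$ has Gaussian tails and $\|W\|\le C\|W\|_\calH$; see \cite{bogachev}. Let $\psi$ and $\chi$ be fixed smooth bumps, translated and dilated to widths in $[s,1]$. Summing their Fourier series gives, for $i\ne j$,
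\begin{equation}\label{eq:bump}
\|\psi(x_i)\chi(x_j)\|_\calH\le Cs^{-2-\gamma}.
\end{equation}

Fix $f_0\in C^2$, $f_1\in\calU$ and a closed cube $Q\subset[0,1]^d\setminus Z_{f_1}$. Let $Q'$ be a compact neighborhood of $Q$ in $[0,1]^d\setminus Z_{f_1}$. Let $\calB(r)$ be the ball of radius $r$ about $f_1$ in $C^2$. We take $r$ so small that, uniformly over $f\in\calB(3r)$, the inequalities defining $\calU$ hold with a margin and $Z_f$ stays away from $Q'$ with a margin. After reflecting coordinates, we assume $\partial_jf>0$. Our goal is to prove, for $f=f_0+\xi$, that
\begin{equation}\label{eq:goal}
\E\Big[\one\{f\in\calB(r)\}\int_Q|f_K-f|\Big]\lesssim h^2.
\end{equation}

The value $f_K(\bx)$ involves only one branch of the tree. We may therefore use the same candidate set $\calM_k$ at all nodes of depth $k$. Let $\bX$ be an independent uniform point, let $\bt_k=\bt_k(\bX)$, and let $J_k$ be the direction in which $\bt_k$ is cut. Let $\calF_k$ be generated by $\calM_0,\dots,\calM_{k-1}$ and $\bt_0,\dots,\bt_k$. For fixed $f$, the point $\bX$ is uniform on $\bt_k$ given $\calF_k$.

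A \emph{word} $w$ is a sequence of directions, each with a choice of the left or right daughter. The choice at its $p$th $j$-cut is its $p$th \emph{$j$-digit}, and $p$ is the \emph{index} of that cut. Given $f$, the word determines nodes $\bt_k^w$ by making the best cut in each prescribed direction. Its last node is $\bt^w$. Let $\pi_w=\pi_w(f)$ be the probability that the candidate sets lead to these directions. It depends only on the rankings of $D_1,\dots,D_d$ at the nodes before $\bt^w$. The branch of $\bX$ follows $w$ with probability $\pi_w|\bt^w|$. Over words of length $k$, the numbers $\pi_w2^{-k}$ sum to one.

\subsection{A single split}

\begin{lemma}\label{lmm:split}
The following hold uniformly over $f\in\calB(3r)$, nodes $\bt$ and directions $j$.
\begin{enumerate}[(a)]
\item The function $\Delta(j,\cdot;\bt)$ has a unique maximizer $s^*=a_j+uh_j$. It is the only root of
\[
R(s,\bt;f)=\overline F_j(s;\bt)-\tfrac12[\mu(\bt_L)+\mu(\bt_R)].
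\]
Moreover $u\in[\frac13,\frac23]$ and $\Delta(j,s^*;\bt)-\Delta(j,s;\bt)\ge c(s-s^*)^2$.
\item If $\omega$ is the oscillation of the Hessian of $f$ on $\bt$, then
\[
u=\frac12+\frac{h_j}{12}\frac{\partial_j^2f(\bc)}{\partial_jf(\bc)}+O(h_j(\omega+H)),\qquad D_j=\tfrac14h_j\partial_jf(\bc)e^{O(H)}.
\]
\item Both $u$ and $\log(D_j/h_j)$ are Lipschitz in $(\bt,f)$. The function $u$ is differentiable, and its derivatives at $(\bt,f)$ and $(\bt',f')$ differ by at most $C(|\bt-\bt'|/\min\{h_j,h_j'\}+\|f-f'\|)$.
\end{enumerate}
\end{lemma}

The equation $R=0$ is the first-order condition used in \cite{banerjee,klusowski2019}. The lemma is proved in the appendix. We record three consequences.

First, the lengths of the sides that are cut along a branch below $\bt$ sum to at most $3dH(\bt)$. Since $u=\frac12+O(h_j)$, we have $h_j\asymp D_j\asymp2^{-K_j}$ at every node of every word. Also, the cuts below $\bt$ lie within $O(H(\bt)^2)$ of the corresponding dyadic points of $\bt$.

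Second, fix a word and replace $f$ by $f'$. The discrepancy $\delta_k$ between the $k$th nodes satisfies $\delta_{k+1}\le\delta_k+Ch_{J_k}(\delta_k+\|f-f'\|)$. Writing $u_k$ for the relative position of the cut at depth $k$, we conclude that
\begin{equation}\label{eq:stable}
\begin{gathered}
\text{the endpoints and the $u_k$ change by $O(\|f-f'\|)$,}\\
\text{and all $\log h_j$ and $\log D_j$ change by $O(K\|f-f'\|)$.}
\end{gathered}
\end{equation}
The distance from the center of $\bt^w$ to a face of an ancestor is a positive combination of side lengths of daughters. Its logarithm therefore obeys the second bound as well.

Third, for $i\ne j$ define
\[
T_{ij}(\bt)=\log\frac{2^{K_i}h_i\,\partial_if(\bc)}{2^{K_j}h_j\,\partial_jf(\bc)}.
\]
This quantity is bounded, and $\log(D_i/D_j)=T_{ij}+(K_j-K_i)\log2+O(H)$. An $l$-cut changes it by $O(h_l)$. By (b), a $j$-cut that moves the center by $\delta$ changes $\log(2^{K_j}h_j)$ by $-\frac23\delta\,\partial_j^2f/\partial_jf+O(h_j(\omega+H))$. Hence every descendant $\bt'$ of $\bt$ satisfies
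\begin{equation}\label{eq:T}
T_{ij}(\bt')=T_{ij}(\bt)+\langle v_{ij}(\bc),\bc'-\bc\rangle+O(H(\omega+H)).
\end{equation}
Here $\omega$ and $H$ refer to $\bt$, and $v_{ij}$ is a bounded vector whose $i$th and $j$th coordinates are
\[
\frac{\partial_i^2f}{3\partial_if}-\frac{\partial_i\partial_jf}{\partial_jf}
\qquad\text{and}\qquad
\frac{\partial_i\partial_jf}{\partial_if}-\frac{\partial_j^2f}{3\partial_jf}.
\]
Both coordinates are bounded away from zero near $Q'$.

\subsection{The shape of the nodes}

CART prefers long sides, and this keeps the counts together. The connection with balanced allocation is discussed in \cite{mei}. We use an exponential potential, in the manner of \cite{ptw}. The proof is in the appendix.

\begin{lemma}\label{lmm:shape}
Let $B\ge1$. Suppose $y^{k+1}\in\mathbb R^d$ is obtained from $y^k$ by adding one to a coordinate $J\in\calM_k$ with $y^k_J\le\min_{i\in\calM_k}y^k_i+B$, where $\calM_k$ is independent of the past. Put $a=1/(1000B)$ and
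\[
\Phi_k=\Big(\sum_i2^{ay^k_i}\Big)^{1/a}\Big(\sum_i2^{-ay^k_i}\Big)^{1/a}\asymp2^{\,\mathrm{spread}(y^k)}.
\]
For $1\le\nu\le m/400$, the conditional expectation of $(\Phi_{k+1}/\Phi_k)^\nu$ given the past is at most $2^{\nu/(10d)}$. It is at most $2^{-\nu/(6d)}$ if the spread of $y^k$ is at least $6000B\log_2d$.
\end{lemma}

Since $D_j\asymp2^{-K_j}$, the lemma applies to the counts of $\bt_k$. Unless stated otherwise, $\Phi_k$ refers to these counts. All sides of $\bt_k$ lie between $c\rho_k/\Phi_k$ and $C\rho_k\Phi_k$, and iteration gives
\begin{equation}\label{eq:drift}
\E[\Phi_{k+l}^\nu\mid\calF_k,\bX]\le2^{-\nu l/(6d)}\Phi_k^\nu+C .
\end{equation}
Call a word, or its last node, \emph{regular} if its counts have spread at most $\kappa$ at every step. The sides of a regular node of depth $k$ lie between $c\rho_k/\Gamma$ and $C\rho_k\Gamma$. Since $m\gamma^2\ge C_1^2$, we obtain
\begin{equation}\label{eq:regular}
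\Prob[\bt_K\text{ is not regular}\mid\bX]\le CK\Gamma^{-m/400}\le Ch^4,\qquad \E[H(\bt_K)^2\mid\bX]\le Ch^2.
\end{equation}

\subsection{Near ties between directions}

A node has a \emph{$\delta$-tie} if $|\log(D_i/D_j)|\le\delta$ for some $i\ne j$. We need to know that such ties are rare, even close to the cuts made at the top of the tree. Put $k_*=131\gamma K$. For $0<\tau\le1$, let $L_\tau$ be the set of points within $\tau$ of the boundary of their node of depth $k_*$. Thus $L_1$ is the whole cube. Given a regular $\bt_{k_*}$, the probability that $\bX\in L_\tau$ is $\lesssim\tau$.

\begin{lemma}\label{lmm:ties}
If $r$ is small enough, the following hold for all $k\le K$ and $0<\tau\le1$.
\begin{enumerate}[(a)]
\item For fixed $f\in\calB(2r)$, $k\ge k_*$ and $\delta\ge\rho_k$,
\[
\Prob\big[\bt_k\text{ is regular and meets }Q',\ \bX\in L_\tau,\ \mathrm{dist}(T_{ij}(\bt_k),\mathbb Z\log2)\le\delta\big]\lesssim\delta\tau .
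\]
\item For $f=f_0+\xi$ and every $\delta>0$,
\[
\Prob\big[f\in\calB(r),\ \bt_K\text{ is regular},\ \bX\in Q'\cap L_\tau,\ \bt_k\text{ has a $\delta$-tie}\big]\lesssim\delta\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\delta\le\rho_{k_*}$. Since $T=T_{ij}$ is bounded, it suffices to treat one target $z\in\mathbb Z\log2$. It also suffices to treat points near the two faces in one direction $l$. Put $\mathcal G_k=\sigma(\calF_k,X_l)$ and
\[
A_k=\Big\{\bt_k\text{ meets }Q',\ |T(\bt_k)-z|\le C'\sum_{p=1}^dh_p(\bt_k)\Big\},\qquad \Psi_k=\Phi_k^6\one_{A_k}.
\]
A cut changes $T$ by $O(h_{J_k})$ and reduces the sum of the sides by at least $h_{J_k}/3$. So the events $A_k$ decrease when $C'$ is large. We claim that, for any fixed integer $N$, small enough $r$, large $K$ and all $k\ge k_*$,
\begin{equation}\label{eq:block}
\E[\Psi_{k+N}\mid\mathcal G_k]\le C2^{-N/d}\Psi_k,\qquad\text{with $C$ independent of $N$.}
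\end{equation}
If $\Phi_k\ge2^{N/(6d)}$, this follows from \eqref{eq:drift} with $\nu=6$.

Otherwise $H(\bt_k)\le C2^{N/(6d)}\rho_k$ and $\omega\le Cr+o(1)$, so the error in \eqref{eq:T} is at most $\rho_{k+N}$. Put $\ell(\bx)=T(\bt_k)-z+\langle v_{ij}(\bc),\bx-\bc\rangle$, where $\bc$ is the center of $\bt_k$. On $A_{k+N}$ we have $|\ell(\bX)|\le C\rho_{k+N}\Phi_{k+N}$. Therefore
\[
\Psi_{k+N}\le C\Phi_{k+N}^8\min\{1,\rho_{k+N}^2/\ell(\bX)^2\}\one_{A_k}.
\]
Given $\calF_k$ and $\bX$, the mean of $\Phi_{k+N}^8$ is at most $C$, by \eqref{eq:drift}. One of $i,j$ differs from $l$, and the slope of $\ell$ in that coordinate is bounded away from zero. Integrating over that coordinate gives at most $C\rho_{k+N}\Phi_k/\rho_k$. This proves \eqref{eq:block}.

Choose $N$ so that $C\le2^{\gamma N/d}$ in \eqref{eq:block}, and then choose $r$. Take $k'\in[k_*,k]$ with $\delta\le\rho_{k'}\le2\delta$. For large $C'$, the event in question implies $A_{k'}$. Iterating \eqref{eq:block} gives $\Prob[A_{k'}\mid\mathcal G_{k_*}]\lesssim\delta$ whenever $\bt_{k_*}$ is regular. The event that $\bt_{k_*}$ is regular and $X_l$ is within $\tau$ of an endpoint of its $l$th side belongs to $\mathcal G_{k_*}$. It has probability $\lesssim\tau$, and (a) follows.

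(b) Fix $i\ne j$. For a regular word $w$ of length $k$, put $M_w=\pi_w|\bt^w\cap Q'\cap L_\tau|$ if $k\ge k_*$, and $M_w=\tau\pi_w|\bt^w|$ otherwise. It suffices to bound
\[
P(\delta,r)=\E\Big[\one\{f\in\calB(r)\}\sum_wM_w\one\{|\log(D_i/D_j)(\bt^w)|\le\delta\}\Big].
\]
Put $\theta_0=\eta^2\rho_k$. For $\delta\ge\theta_0$ we have $P(\delta,2r)\lesssim\delta\tau$. This follows from (a) if $k\ge k_*$ and is trivial otherwise.

For smaller $\delta$, we perturb $D_i(\bt^w)$ without changing anything above $\bt^w$. Let $l$ be the last direction of $w$. By symmetry we may assume $i\ne l$. Let $\psi$ consist of a negative bump in the left third of the $i$th side of $\bt^w$ and a positive bump in its right third, with integral zero. Let $\chi$ consist of a positive bump in the $l$th side of $\bt^w$ and a negative bump in that of its sibling, again with integral zero. The bumps have widths comparable to these sides. If $k=0$, take $\chi=1$. Put $W=\rho\psi(x_i)\chi(x_l)$ with $\rho\asymp h_i$. By rounding, we let $W$ be a function of $\bt^w$ and its parent that takes countably many values. By \eqref{eq:bump}, $\theta_0\|W\|_\calH=o(1)$.

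All partial dependence functions of $W$ vanish at every strict ancestor of $\bt^w$. At $\bt^w$, only the $i$th is nonzero. Hence, for $|\theta|\le\theta_0$, replacing $f$ by $f+\theta W$ preserves the nodes of $w$, the weight $M_w$, the choice of $W$ and $D_j(\bt^w)$. By \eqref{eq:Delta} and $u\in[\frac13,\frac23]$, the quantity $\log D_i(\bt^w)$ increases with $\theta$ at a rate between $c$ and $C$.

Let $F(f)$ be the integrand of the $w$th term of $P(\delta,r)$, restricted to the event that a given $W$ is chosen. The Cameron--Martin formula and $\cosh\ge1$ give
\[
\E F(f+\theta W)+\E F(f-\theta W)\ge2e^{-\theta^2\|W\|_\calH^2/2}\,\E F(f)\ge\E F(f).
\]
Sum over a symmetric grid in $[-\theta_0,\theta_0]$ whose spacing is a large multiple of $\delta$. At most one value $F(f+\theta W)$ is nonzero. In that case $f\in\calB(2r)$ has the same $M_w$ and $W$, and has a $C\theta_0$-tie. Summing over $W$ and $w$ gives $P(\delta,r)\le C(\delta/\theta_0)P(C\theta_0,2r)\lesssim\delta\tau$.
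\end{proof}

\subsection{Low frequencies}

From now on, words have length $K$ unless stated otherwise. Fix a direction $j_0$, and put
\[
g_w(\bx)=(c_{j_0}(\bt^w)-x_{j_0})\one\{\bx\in\bt^w\},\qquad G=\sum_{w\text{ regular}}\pi_wg_w .
\]
For $\bx\in\bt$ we have $\mu(\bt)-f(\bx)=\langle\nabla f(\bx),\bc-\bx\rangle+O(H^2)$. By \eqref{eq:regular}, it is enough to prove \eqref{eq:goal} with $G$ in place of $f_K-f$.

Put $\sigma=h/\eta$ and $N=2/\gamma$. Take a smooth kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,N$, and let $\phi$ be its rescaling to $[-\sigma,\sigma]$. Convolution with $\phi$ acts on the coordinate $j_0$.

\begin{lemma}\label{lmm:low}
For every $f\in\calB(r)$, $\int_Q|\phi*G|\lesssim h^2$.
\end{lemma}

\begin{proof}
Fix $\Theta$ and a line in direction $j_0$. On a segment $[a,b]$ with length $\ell$ and center $c$, the Euler--Maclaurin formula reads
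\[
\int_a^b(y-c)\psi(y)\,dy=\sum_{p=1}^N\frac{B_{2p}\,\ell^{2p}}{(2p)!}\big[\psi^{(2p-2)}\big]_a^b+O\Big(\ell^{2N}\int_a^b|\psi^{(2N-1)}|\Big),
\]
where the $B_{2p}$ are Bernoulli numbers. Apply it to translates of $\phi$ on each regular leaf that meets the line. The remainders contribute at most $C\Gamma h(\Gamma\eta)^{2N-1}\le Ch^2$ to the $L^1$ norm. The terms at a common endpoint of two leaves contribute at most $C|\ell^2-\ell'^2|$. Here $\ell$ and $\ell'$ are the two lengths, with the value zero for an irregular or missing leaf.

Now average over lines and over $\Theta$. Let $\ell$ refer to the leaf of $\bX$, and $\ell_\pm$ to its two neighbors on the line through $\bX$. We get
\begin{equation}\label{eq:tv}
\int_Q|\phi*G|\lesssim h^2+h\sum_\pm\E\big[\min\{1,|\ell_\pm/\ell-1|\};\ \bt_K\text{ regular},\ \bX\in Q'\big].
\end{equation}
Missing neighbors contribute $\lesssim h$ to the expectation. Otherwise the two leaves are separated by the cut of some $\bt_k$. Then $\bX$ is within $C\Gamma h$ of that cut, which has probability $\lesssim h/\rho_k$ given $\calF_k$. This suffices when $k<k_*$.

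Let $k\ge k_*$. Suppose that every $T_{ij}(\bt_k)$ is farther than $CH(\bt_k)$ from $\mathbb Z\log2$. Then the ranking of the $D_i$ at any descendant of $\bt_k$ is determined by its counts. The candidate sets are shared, so all branches below $\bt_k$ use the same directions. The neighbor is therefore regular, and $|\ell_\pm/\ell-1|\le CH(\bt_k)\lesssim\rho_k$. By Lemma \ref{lmm:ties}(a), the supposition fails on an $\calF_k$-measurable event of probability $\lesssim\rho_k$. Each $k$ thus contributes $\lesssim h$ to the expectation in \eqref{eq:tv}.
\end{proof}

\subsection{Good words}

It remains to bound $G-\phi*G=\sum_w\pi_w\widetilde g_w$, where $\widetilde g_w=g_w-\phi*g_w$. We first select, in each word, a range of early cuts that can be used to move its leaf.

For $b=1,\dots,2/\gamma$, put $n_b=3\gamma K/d+64\kappa b$, so that $dn_b\le k_*$. \emph{Band} $b$ is the set of indices in $(n_b-\kappa,n_b+63\kappa]$. It is \emph{clear} for $w$ if, in each direction, no digit with index in the band is followed by $\gamma K/d$ opposite digits. In that case the leaf $\bt^w$ is at distance at least $c2^{-n_b}\Gamma^{-63}\eta$ from every cut of $w$ with index in the band.

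If $b$ is the first clear band, the initial segment of $w$ of length $dn_b$ is the \emph{anchor} of $w$. Let $e_j(k)$ be the distance from $c_j(\bt^w)$ to the nearer endpoint of the $j$th side of $\bt_k^w$. For all $f\in\calB(3r)$ we have $e_j(k)\asymp2^{-p}$, where $p$ is the largest $j$-count at which the $j$th side still shares an endpoint with that of $\bt_k^w$. So there is a power of two $\tau_w\le1$, depending only on $w$, with $\min_je_j(dn_b)\asymp\tau_w$.

Let $c_0$ be a small absolute constant, and let $C_3$ be a large absolute constant to be fixed below. A regular word is \emph{good} if it satisfies three conditions.
\begin{enumerate}[(G1)]
\item It has a clear band. Let $b$ be the first one.
\item For each $j$, it has $\lfloor c_0\kappa/\log d\rfloor$ $j$-cuts whose depths lie in $[dn_b+d,\,dn_b+60\kappa d)$ and differ from each other by at least $d$.
\item $\tau_w\ge h\eta^{-C_3}$.
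\end{enumerate}

\begin{lemma}\label{lmm:good}
For $f\in\calB(r)$, the probability that the word of $\bX$ is regular but not good is $\lesssim h$.
\end{lemma}

\begin{proof}
We have $\pi_w|\bt^w|\asymp\pi_w2^{-K}$, and under the latter weights the digits are independent fair coins. If (G1) fails, there are $2/\gamma$ disjoint runs of length $\gamma K/d$, each opposite to the digit before it. This has probability at most $C(dK)^{2/\gamma}h^2$. If (G3) fails, then $\bX\in L_\tau$ for some fixed $\tau\lesssim h$.

For (G2), fix $b$ and condition on a regular node $\bt$ of depth $dn_b$. Below it, put $y^k_i=K_i(\bt_k)-K_i(\bt)-\log_2D_i(\bt)$. Since $D_i(\bt_k)=2^{-y_i^k}(1+o(1))$, Lemma \ref{lmm:shape} applies with $B=1$. The initial potential is at most $C\Gamma$. Call a depth \emph{central} if the spread of $y^k$ is less than $6000\log_2d$. Take $\nu=m/400$. Multiplying $\Phi_k^\nu$ by $2^{-\nu/(10d)}$ for each past central depth, and by $2^{\nu/(6d)}$ for each other past depth, gives a supermartingale. So the probability that fewer than half of the next $60\kappa d$ depths are central is at most $C\Gamma^\nu\Gamma^{-2\nu}\le Ch^4$.

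Between two central depths that differ by at least $12001\,d\log_2d$, every direction is cut. Choose a maximal sequence of central depths with such gaps, and take one $j$-cut from every second gap. This gives (G2).
\end{proof}

Let $w$ and $w'$ be good words with the same anchor. They are \emph{separated} if, for every $j$, there is an index $p$ such that $w$ makes its $p$th $j$-cut at a depth in $[dn_b,dn_b+60\kappa d)$, and the two words have different count vectors when they make their $p$th $j$-cuts.

Suppose they are not separated. Then, for some $j$, they have the same counts at all the depths in (G2). Put $l=\lfloor d/(2m)\rfloor$. To reach prescribed counts in $l$ steps, all $l$ candidate sets must meet a prescribed set of at most $l$ directions. This has probability at most $(lm/d)^l\le2^{-l}$. Let $w_0$ be the anchor of $w$. Since $\gamma^2\ge C_1^2m\log d/d$, we get, for every $\bx$,
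\begin{equation}\label{eq:collision}
\sum_{w'\text{ not separated from }w}\pi_{w'}\one\{\bx\in\bt^{w'}\}\le\pi_{w_0}\,d\,2^{-l\lfloor c_0\kappa/\log d\rfloor}\le C\pi_{w_0}h^2 .
\end{equation}

\subsection{Moving one leaf while another stays fixed}

\begin{lemma}\label{lmm:move}
There is an absolute constant $C_4$ with the following property. Let $f_*\in\calB(2r)$, and let $w,w'$ be separated. For each $j$, there are a function $W_j$ with $\|W_j\|_\calH\lesssim1$ and a $j$-cut of $w$ at a depth $k_j\ge dn_b$, with index in band $b$, such that on the ball $\|f-f_*\|\le\eta^{C_4}$:
\begin{enumerate}[(i)]
\item adding a multiple of $W_j$ to $f$ changes no node of $w'$, and in particular no node of the anchor;
\item the derivative in direction $W_j$ of the relative cut position $u_k$ of $w$ is $\one\{k=k_j\}+O(\eta^{5/2})$.
\end{enumerate}
The same holds with the two words interchanged, for functions $W_j'$.
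\end{lemma}

\begin{proof}
Put $\rho=2^{-n_b}\in[\eta^{131},\eta^3]$. Suppose that $w$ makes its $p$th $l$-cut before its $q$th $l'$-cut, whereas $w'$ makes these two cuts in the opposite order. Suppose also that the cuts lie below the anchor, that $p,q\le n_b+62\kappa+1$, and that the two words have the same digits up to the end of the band. We return to the last supposition at the end of the proof.

Let $s$ be the position of the $p$th $l$-cut of $w$ under $f_*$. Let $\psi$ be a bump with integral zero, centered at $s$, of width $\rho\Gamma^{-64}$. Its support avoids $0$, $1$ and all other $l$-cuts of $w$ with index at most $n_b+63\kappa$. It also avoids the $l$-cuts of $w'$ with index less than $p$, because corresponding cuts of the two words differ by $O(\rho^2\Gamma^2)$. Let $\chi\ge0$ be a bump on the middle half of the interval that $w$ discards at its $q$th $l'$-cut. The word $w'$ discards this bump at its own $q$th $l'$-cut. For large $C_4$, these statements hold throughout the ball. Put $W=\psi(x_l)\chi(x_{l'})$.

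The equation of a cut involves $W$ only through $R(\cdot,\bt;W)$, that is, through its means over the two daughters and over the cut. Before the $p$th $l$-cut of either word, these means vanish because $\int\psi=0$. After the $q$th $l'$-cut they vanish because $\chi=0$. This accounts for every cut of $w'$, so (i) follows by induction from the uniqueness of the root. Along $w$, only the cuts from the $p$th $l$-cut to the $q$th $l'$-cut remain. Among these, a cut in a third direction has $R(\cdot,\bt;W)=0$, since $W$ does not depend on that coordinate.

Now fix $j$. By separation, the counts of the two words differ in some direction $i\ne j$ when they make a certain $j$-cut. There are two cases. In both, regularity gives the required bound on $p$ and $q$, and shows that the $l$-cuts that $w$ makes up to its $q$th $l'$-cut have index at most $n_b+63\kappa$.

\emph{Case I: $w$ has made fewer $i$-cuts.} Take $l=j$ with this cut, and $l'=i$ with the next $i$-cut of $w$. Let $\psi$ be even about $s$, with $\psi(s)=1$. Each half of $\psi$ has integral zero. So, under $f_*$, we have $R(s^*,\bt;W)\asymp1$ at this $j$-cut and $R(s^*,\bt;W)=0$ at every other cut.

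\emph{Case II: $w$ has made more $i$-cuts.} Take $l=i$ with the last of them, and $l'=j$ with the first $j$-cut of $w$ after it. The word $w'$ makes these two cuts in the opposite order, and $w$ makes no $i$-cut or $j$-cut between them. Let $\psi$ be odd about $s$, with $\int_s^\infty\psi=I\asymp\rho\Gamma^{-64}$. Under $f_*$, the two daughter means at the $i$-cut cancel up to $O(I)$, because $u=\frac12+O(h_i)$. At the $j$-cut only the discarded daughter contributes, and $|R(s^*,\bt;W)|\asymp I/h_i$.

In either case, let $k_j$ be the depth of the chosen $j$-cut. With the node held fixed, the derivative of $u$ in direction $W$ is $-R(s^*,\bt;W)/(h_{J}\,\partial_sR(s^*,\bt;f))$, where $J$ is the direction of the cut and $\partial_sR\asymp1$. Let $W_j$ be the multiple of $W$ for which this derivative equals one at depth $k_j$ under $f_*$. By \eqref{eq:bump}, $\|W_j\|_\calH\lesssim1$. At the other depths the derivative is $O(\rho\Gamma)$. By Lemma \ref{lmm:split}(c), these derivatives vary by at most $\eta^3$ over the ball when $C_4$ is large.

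Finally, the anchor does not move. The recursion behind \eqref{eq:stable} then shows that the endpoints have derivatives $O(\rho\Gamma)$. Their motion adds $O(\rho\Gamma)$ to the derivative of each $u_k$, which proves (ii).

It remains to consider the digits. Suppose the words differ in a digit of the band, and take the first such digit in its direction. The two leaves lie on opposite sides of cuts that are $O(\rho^2\Gamma^2)$ apart, and each is at distance at least $c\rho\Gamma^{-63}\eta$ from its cut. So $\widetilde g_w\widetilde g_{w'}=0$ for every $f\in\calB(3r)$. Such pairs contribute nothing to the sums below. We exclude them from now on, and we understand the word ``separated'', in this lemma and the next, to include agreement of the digits through the band.
\end{proof}

\subsection{High frequencies}

Fix a power of two $\tau$, and consider the good words with $\tau_w=\tau$. Put
\[
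\varpi=h\eta^{-3}/\tau,\qquad \zeta=\varpi\eta^{-C_2}.
\]
Here $C_2$ is a large absolute constant, and $C_3$ is chosen afterwards. By (G3), we can make $\zeta$ smaller than any absolute power of $\eta$ that we need. Let $\xi_*$ and $\xi$ be independent copies of the Gaussian field, and put
\[
f_*=f_0+\xi_*,\qquad f=f_0+\sqrt{1-\zeta^2}\,\xi_*+\zeta\xi,\qquad \Omega=\{\|f-f_*\|\le\zeta/\eta\}.
\]
Both functions have the law of $f_0+\xi$. The probability of $\Omega^c$ is negligible, both unconditionally and given $f_*\in\calB(2r)$. Below, $\bt^w$ and $\widetilde g_w$ are computed from $f$.

\begin{lemma}\label{lmm:pair}
If $f_*\in\calB(2r)$ and $w,w'$ are separated, then for every $\bx$, up to a uniformly negligible term,
\[
\big|\E[\widetilde g_w(\bx)\widetilde g_{w'}(\bx);\Omega\mid f_*]\big|\lesssim h^2(h/\tau)^2\,\Prob[\bx\in\bt^w\cap\bt^{w'},\ \Omega\mid f_*].
\]
\end{lemma}

\begin{proof}
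\emph{Step 1: conditioning.} Take the functions of Lemma \ref{lmm:move}, and put $V=\sum_j\theta_jW_j+\sum_j\theta_j'W_j'$. Differentiating the $2d$ chosen cuts in direction $V$, and using \eqref{eq:stable}, shows that $|\theta|+|\theta'|\le C\|V\|_\calH$. We can write $\zeta\xi=\zeta\xi^\perp+V$, where $(\theta,\theta')$ is independent of $\xi^\perp$ and has density
\[
p(\theta,\theta')\propto\exp\{-\|V\|_\calH^2/(2\zeta^2)\}.
\]
At negligible cost, replace $\Omega$ by the event that $\|\xi^\perp\|\le1/\eta$ and that $\theta$ and $\theta'$ lie in the cube $\mathcal D=[-\zeta/\eta,\zeta/\eta]^d$. On this event $\|f-f_*\|\le\eta^{C_4}$. Condition on $\xi^\perp$. The nodes of $w$ now depend only on $\theta$, and those of $w'$ only on $\theta'$.

\emph{Step 2: a change of variables.} Let $\bc(\theta)$ be the center of $\bt^w$. Regard $c_j$ as a function of the relative positions $u_k$. At a $j$-cut, $\partial c_j/\partial u_k$ equals $(c_j-a_j)/u_k$ if $w$ goes left, and $(b_j-c_j)/(1-u_k)$ if it goes right. In both cases it is $\asymp e_j(k)$. Let $\beta_j$ be its value at $k=k_j$ under $f_*$. Since the band is clear, $\beta_j\ge\eta^{3/2}e_j(dn_b)\ge c\eta^{3/2}\tau$. Lemma \ref{lmm:move}(ii) and \eqref{eq:stable} now give
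\begin{equation}\label{eq:jac}
\nabla\bc(\theta)=\mathrm{diag}(\beta)\,(I+E(\theta)),\qquad\sup_{\mathcal D}|E|=o(1).
\end{equation}
In particular, $\bc$ is injective on $\mathcal D$. The value $\widetilde g_w(\bx)$ vanishes outside the window
\[
\calW=\{\theta\in\mathcal D:|\bc(\theta)-\bx|_\infty\le2\sigma\},
\]
whose diameter is at most $\varpi$. Define $\calW'$ in the same way for $w'$.

The event $\|V\|_\calH>\zeta\eta^{-1/2}$ has negligible probability. So we may assume that $\calW\times\calW'$ contains a point $(\theta_0,\theta_0')$ with $\|V\|_\calH\le\zeta\eta^{-1/2}$. Then $\calW$ lies in the interior of $\mathcal D$, and $\bc$ maps it onto the whole cube of radius $2\sigma$ about $\bx$.

\emph{Step 3: the Jacobian is nearly constant on the window.} We claim that
\begin{equation}\label{eq:const}
|E(\theta)-E(\theta_0)|\lesssim\varpi\qquad\text{for }\theta\in\calW.
\end{equation}
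Compare $\theta$ with $\theta_0$. By \eqref{eq:stable}, each $u_k$ changes by $\lesssim\varpi$. The side lengths and the factors $\partial c_j/\partial u_k$ change by relative amounts $\lesssim\varpi$. Since the center of the leaf moves by at most $4\sigma$, the endpoints of $\bt_k^w$ move by $\lesssim h+\varpi\rho_k$.

Let $\delta_k$ be the largest change in the $\theta$-gradient of an endpoint of $\bt_k^w$. By Lemma \ref{lmm:split}(c), $\nabla u_k$ changes by at most $C\delta_k$ plus a term $\lesssim\varpi+h/\rho_k$. A cut at $s=a+u(b-a)$ has $\nabla s=(1-u)\nabla a+u\nabla b+(b-a)\nabla u$. Hence $\delta_{k+1}$ is at most $(1+Ch_{J_k})\delta_k$ plus a term $\lesssim\varpi$. It follows that $\delta_k\lesssim\varpi$. Since $e_j(k)\le\min\{e_j(dn_b),C\Gamma\rho_k\}$, the change in $\nabla c_j$ is
\[
\lesssim\sum_{k\ge dn_b}e_j(k)\,(\varpi+h/\rho_k)\lesssim\varpi e_j(dn_b)+h\lesssim\varpi\beta_j .
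\]
This proves \eqref{eq:const}.

\emph{Step 4: cancellation.} Put $v=|\bt^w|/\prod_j\beta_j$, evaluated at $\theta_0$, and define $v'$ similarly. Let $P$ be a monomial of degree at most $N$. We claim that
\begin{equation}\label{eq:moment}
\Big|\int_\calW P\Big(\frac{\theta-\theta_0}{\varpi}\Big)\widetilde g_w(\bx)\,d\theta\Big|\lesssim\varpi hv .
\end{equation}
Substitute $\by=\bc(\theta)$. Replace the Jacobian determinant by its value at $\theta_0$, and $\theta(\by)$ by its linearization there. By \eqref{eq:const}, each replacement costs $\lesssim\varpi hv$. Next freeze the side lengths of the leaf at their values at $\theta_0$. This alters $g_w$ only when its argument minus $\by$ lies in a fixed shell of volume $\lesssim\varpi|\bt^w|$, so it has the same cost. What remains is the integral of a polynomial in $\by$ against $(g-\phi*g)(\bx-\by)$, for a fixed function $g$. This integral is zero, because $\phi$ reproduces polynomials of degree at most $N$. Thus \eqref{eq:moment} holds, and the same bound holds for $w'$.

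Now expand $p$ to order $N$ about $(\theta_0,\theta_0')$, in the variables $(\theta-\theta_0)/\varpi$ and $(\theta'-\theta_0')/\varpi$. Put $p_0=p(\theta_0,\theta_0')$. For large $C_2$, the derivatives of order $k$ on $\calW\times\calW'$ are $O(\eta^kp_0)$, and $p\asymp p_0$ there. Each term of the expansion leads to a product of two integrals of the form \eqref{eq:moment}. The remainder is $O(\eta^Np_0)$, and $\eta^N=h^2\le\varpi^2$. So the conditional expectation of $\widetilde g_w(\bx)\widetilde g_{w'}(\bx)$ is $\lesssim\varpi^2h^2p_0vv'$ in absolute value. The same change of variables shows that the conditional probability of $\bx\in\bt^w\cap\bt^{w'}$ is at least $cp_0vv'$. Averaging over $\xi^\perp$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
We first prove \eqref{eq:goal}. There are $O(K)$ possible values of $\tau$. By Lemmas \ref{lmm:low} and \ref{lmm:good}, it suffices to show, for each of them, that
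\[
\E\Big[\one\{f\in\calB(r)\}\int_Q\Big|\sum_{w\text{ good},\ \tau_w=\tau}\pi_w(f)\widetilde g_w\Big|\Big]\lesssim h^2 .
\]
We may restrict to $\Omega$, and then $f_*\in\calB(2r)$. Put $\delta=\zeta/\eta^2$. \emph{Retain} a word if none of its nodes has a $\delta$-tie under $f_*$. By \eqref{eq:stable}, a retained word has $\pi_w(f)=\pi_w(f_*)$ on $\Omega$, and so does its anchor. A word that is not retained has a $2\delta$-tie under $f$, and its leaf lies in $L_{C\tau}$. By Lemma \ref{lmm:ties}(b), these words contribute $\lesssim h\delta\tau\lesssim h^2$.

Group the retained words by their anchor $w_0$, and let $S$ be the sum of $\pi_w(f_*)\widetilde g_w$ over one group. The terms of $S$ are supported within $C\tau$ of the boundary of the anchor node. This set has volume $\lesssim\tau2^{-dn_b}$. Expand $S^2$, and apply Lemma \ref{lmm:pair} to the separated pairs. Use \eqref{eq:collision} for the other pairs that contribute. Since $\sum_w\pi_w\one\{\bx\in\bt^w\}\le\pi_{w_0}$, we obtain
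\[
\E\Big[\int S^2;\Omega\Bigm|f_*\Big]\lesssim\pi_{w_0}^2\,\tau2^{-dn_b}\,h^2\big[(h/\tau)^2+h^2\big].
\]
We have omitted negligible terms, which remain negligible because the number of pairs is at most $(2d)^{2K}$. By the Cauchy--Schwarz inequality,
\[
\E\Big[\int|S|;\Omega\Bigm|f_*\Big]\lesssim\pi_{w_0}\,\tau2^{-dn_b}\,h\cdot\frac h\tau=\pi_{w_0}2^{-dn_b}h^2 .
\]
For each band, the numbers $\pi_{w_0}2^{-dn_b}$ sum to at most one. This proves \eqref{eq:goal}.

Apply Markov's inequality to \eqref{eq:goal}, with one more factor $\eta^{-1}$, and then the Borel--Cantelli lemma. Do the same with Lemma \ref{lmm:ties}(b), for $\delta=h^3$ and $\tau=1$. Almost surely on $\{f_0+\xi\in\calB(r)\}$, the function $f=f_0+\xi$ satisfies
\begin{equation}\label{eq:as}
\begin{gathered}
\int_Q|f_K-f|\lesssim h^2,\\
\Prob_{\bX,\Theta}[\bX\in Q,\ \bt_K\text{ is regular, and some $\bt_k$ has an $h^3$-tie}]\lesssim h^3 .
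\end{gathered}
\end{equation}
By separability, countably many such balls cover the open set $\{f\in\calU:Z_f\cap Q=\emptyset\}$. Since $f_0$ was arbitrary, the Borel subset on which \eqref{eq:as} fails is shy. Take the union over all cubes $Q$ with rational vertices. Any compact set disjoint from $Z_f$ is covered by finitely many such cubes, each disjoint from $Z_f$. Finally, the factor hidden in $\lesssim$ is $Ch^{-p\gamma}$ for an absolute $p$, and $p\gamma\le\alpha/2$ when $C_0$ is large.
\end{proof}

\section{Finite sample analysis}\label{sec:finite}

The smaller bias allows us to stop at leaves so large that the empirical splits follow the infinite sample ones.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For fixed $\bx$, the first and second derivatives of $f_0+\xi$ at $\bx$ have a nondegenerate Gaussian law. So $\bx\in Z_f$ with probability zero. By Fubini's theorem, $Z_f$ has volume zero for almost every $f$. Fix such an $f$ that also satisfies \eqref{eq:as}. Let $K=K_n$ be the largest multiple of $K_0$ with $nh^{d+50}\ge1$.

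Let $P_n$ be the empirical measure of one bootstrap sample. With probability $1-O(1/n)$, we have $\max_i|Y_i|\le\log n$ and, for all boxes $B$,
\[
|P_n(B)-|B||+\Big|P_n(Y\one_B)-\int_Bf\Big|\le(\log n)^3\Big(\sqrt{|B|/n}+1/n\Big).
\]
To see this, apply Bernstein's inequality to the sample, and then to the bootstrap sample, for all boxes with vertices on a grid of mesh $1/n$. Every box lies between two of these whose volumes differ by $O(1/n)$.

Work on this event, and let $|\bt|\ge ch^d$. If both daughters of a cut have relative volume at least $h^{12}$, their proportions and means are estimated to within $O(h^{18})$. Otherwise both $\Delta$ and $\widehat\Delta$ are $O(h^{12}\log^2n)$. Thus $\sup_{j,s}|\widehat\Delta-\Delta|\le h^{11}$ on $\bt$. Suppose also that the sides of $\bt$ are at least $ch/\Gamma$. By Lemma \ref{lmm:split}(a), the best empirical cut in each direction then has relative position within $h^4$ of $u$.

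Grow the empirical tree and the infinite sample tree with the same candidate sets. Suppose that the infinite sample branch of $\bX$ is regular and has no $h^3$-tie. We argue by induction along its word, with the recursion behind \eqref{eq:stable}. Corresponding endpoints differ by $O(h^4)$, and the logarithms of corresponding largest impurity decreases differ by $O(Kh^4)$. So the two trees choose the same direction at each step. If $\bX$ is farther than $Ch^4$ from the boundary of $\bt_K$, it lies in the corresponding empirical leaf, and the tree predicts $\mu(\bt_K)+O(h^4)$.

By \eqref{eq:regular} and \eqref{eq:as}, the probability that $\bX\in Q$ and one of these conditions fails is $\lesssim h^3$. A tree never predicts more than $\max_i|Y_i|$ in absolute value. Replacing the expectation over trees by an average of at least $n$ trees adds $O(\log n/n)$ to the squared error. By Jensen's inequality,
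\[
\E\int_Q|\widehat Y-f_K|+\E\int_Q|\widehat Y-f_K|^2\lesssim h^3 .
\]
By \eqref{eq:regular} we have $|f_K-f|\le Ch$, so \eqref{eq:as} also gives $\int_Q|f_K-f|^2\lesssim h^3$. The two risks are therefore $O(h^{2-\alpha/2})$ and $O(h^{3-\alpha/2})$, where $h\asymp n^{-1/(d+50)}$. These imply the stated rates once $\alpha d\ge300$, which holds because $\alpha\ge C_0d^{-1/2}$. The last assertion follows by taking $Q$ with volume close to one.
\end{proof}

\appendix
\section{Supplemental material}

\begin{proof}[Proof of Lemma \ref{lmm:split}]
Write $F=\overline F_j(\cdot;\bt)$ and $s=a_j+uh_j$. Averaging the inequalities that define $\calU$ gives $F'\ge c$ and $\max F'\le(2-c)\min F'$. Put
\[
I_L=\int_0^1yF'(a_j+uh_jy)\,dy,\qquad I_R=\int_0^1yF'(b_j-(1-u)h_jy)\,dy .
\]
Both lie between $\frac12\min F'$ and $\frac12\max F'$. We have $F(s)-\mu(\bt_L)=uh_jI_L$ and $\mu(\bt_R)-F(s)=(1-u)h_jI_R$. Direct calculation gives
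\[
R=\frac{h_j}2[uI_L-(1-u)I_R],\quad \partial_sR=F'(s)-\frac{I_L+I_R}2\asymp1,\quad \partial_s\Delta=-2[uI_L+(1-u)I_R]\,R .
\]
This proves (a).

For (b), note that $\mu(\bt_R)-\mu(\bt_L)=\frac12h_j\partial_jf(\bc)e^{O(H)}$, which gives the formula for $D_j$. Also $F''=\partial_j^2f(\bc)+O(\omega)$, so
\[
R(c_j+y,\bt;f)=\tfrac12F'(c_j)\,y-\tfrac1{24}\partial_j^2f(\bc)h_j^2+O(\omega h_j^2+h_j|y|).
\]
The root has $y=O(h_j^2)$, because $\partial_sR\ge c$. Solving for $y$ gives the formula for $u$.

For (c), regard $\widetilde R=R/h_j$ as a function of $(u,\bt,f)$. It is linear in $f$. The three functions $\widetilde R$, $\partial_u\widetilde R=\partial_sR$ and $[\mu(\bt_R)-\mu(\bt_L)]/h_j$ are combinations of averages of $\partial_jf$, at points that depend polynomially on $(u,\bt)$. So they and their first derivatives are $O(\|f\|)$. In the same way, $R$ is a combination of averages of $f$, so its second derivatives are $O(\|f\|)$. Those of $\widetilde R$ are therefore $O(\|f\|/h_j)$. The claims follow from the implicit function theorem and $\partial_u\widetilde R\ge c$.
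\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:shape}]
Let $p$ and $q$ be the probability vectors proportional to $(2^{-ay_i^k})_i$ and $(2^{ay_i^k})_i$, and write $\calM=\calM_k$. By the choice of $a$,
\[
\log_2\frac{\Phi_{k+1}}{\Phi_k}\le\frac{(2^a-1)q_J-(1-2^{-a})p_J}{a\log2}\le1.01\min_\calM q-0.99\max_\calM p .
\]
Put $U'=\min_\calM q$. Then $U'\le q(\calM)/m\le1/m$, so $\E U'\le1/d$. Let $U$ be any random variable with $0\le U\le\min\{\max_\calM p,4/m\}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\nu\le m/400$, we get
\begin{equation}\label{eq:onestep}
\E(\Phi_{k+1}/\Phi_k)^\nu\le1+\nu(\log2)(1.03\,\E U'-0.97\,\E U).
\end{equation}
The choice $U=p(\calM)/m$ has mean $1/d$, and gives the first claim.

Let $S$ consist of the $\lfloor d/2\rfloor$ coordinates where $y^k$ is smallest. If the spread is at least $6000B\log_2d$, then $q(S)\le d^{-2}$ or $p(S^c)\le d^{-2}$. In the first case,
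\[
\E U'\le d^{-2}+\Prob[\calM\subset S^c]/|S^c|\le0.1/d,
\]
and we keep the same $U$. In the second case, take $U=p(\calM\cap S)/(|\calM\cap S|+m/4)$. Conditioning on $i\in\calM$ for each $i\in S$, and using Jensen's inequality, gives
\[
\E U\ge p(S)\,\frac{m/d}{1+3m/4}\ge\frac{1.3}d .
\]
In both cases, the right side of \eqref{eq:onestep} is at most $1-\nu(\log2)/(6d)\le2^{-\nu/(6d)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Integrating along the longest side of a box gives $\int_\bt|f-z|\ge c|\bt|H\ge c|\bt|^{1+1/d}$ for every constant $z$. Sum over the intersections of the leaves with $Q$, and apply Jensen's inequality.

(b) In the same way, $\int_\bt(f-\mu(\bt))f=\int_\bt(f-\mu(\bt))^2\ge c|\bt|^{1+2/d}$. Sum over the boxes, take expectations, and use that $f$ is bounded.

(c) Assume $\partial_1f>0$. For additive $f$, the best $1$-cut of a node depends only on its first side. So the first sides with count $p$ come from one fixed partition of $[0,1]$ into intervals $I$, of lengths $\asymp2^{-p}$. Let $\psi(x_1)=(x_1-c_I)/|I|$ on $I$, where $c_I$ is the midpoint. If a leaf has $K_1\le p$, its first side is a union of such intervals, and $\int_\bt(f-\mu(\bt))\psi\ge c2^{-p}|\bt|$. Otherwise $f$ and $\psi$ both increase with $x_1$ on $\bt$, so this integral is nonnegative. Take $p=\lceil K/d\rceil+C$. By \eqref{eq:drift}, we have $K_1(\bt_K)\le p$ with probability at least $\frac12$. Hence $\int(f-f_K)\psi\ge c2^{-K/d}$.

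(d) Let $\psi$ be a nonzero smooth bump in $(0,1)^d$, and put $a_l=4^{-l}l^{-2}$. Let $f=f_0+\sum_{l\ge1}\sum_{z\in\mathbb Z^d}\pm a_l\psi(2^l\bx-z)$, with independent fair signs. The series converges in $C^2$. Choose $l$ with $2^{l(d+4)}\asymp n$, and condition on the data and on the signs at the other levels. The signs at level $l$ remain independent. Their log-likelihood ratios tend to zero in mean, because $na_l^22^{-ld}\to0$.

So, with probability tending to one, at least half of the dyadic cubes of level $l$ in $Q$ have a sign whose two posterior probabilities are at least $\frac13$. On each such cube, one of the two signs forces an $L^1$ error of at least $ca_l2^{-ld}$. Hence $\Prob[\int_Q|\widehat f_n-f|\le c'a_l]\to0$ for some $c'>0$. By dominated convergence, the set of $f$ with risk $o(a_l)$ has probability zero. This holds for every $f_0$.
\end{proof}

\end{document}
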